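# A Short Proof of the Convergence Rate of Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farahmand, Ghavamzadeh, Szepesvári and Mannor showed that policy iteration attains the nonparametric regression rate over a Sobolev space when policies are evaluated by regularized Bellman residual minimization (REG-BRM) or regularized least-squares temporal difference learning (REG-LSTD). We give a short, self-contained proof for both algorithms. Its only probabilistic ingredient is one inequality, obtained by averaging an exponential moment over Gaussian perturbations of Fourier coefficients. It uses no covering numbers, chaining, peeling, symmetrization or matrix concentration. The bound holds for every sample size and confidence level, and the logarithmic factor in the rate can be removed.

## 1 Introduction

Policy evaluation is harder to analyze than regression because the targets $R+\gamma Q(Z')$ depend on the function $Q$ being fitted. REG-BRM and REG-LSTD [6] handle this with two nested penalized problems. An analysis must control the noise in the inner problem uniformly over $Q$, control the norms of both solutions, and pass from empirical to population errors.

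In this paper we show that a single inequality (Lemma 1) serves all three purposes, and that it follows from Hoeffding's lemma and the inequalities of Markov and Jensen. Comparing each of the two minimizers with one competitor then bounds the policy evaluation error of both algorithms. We also prove the error propagation step, so the main theorem of [6], their Theorem 4, is obtained without importing any result from learning theory.

The journal version [7] of the original paper analyzes the LSTD-based algorithm through covering numbers, peeling and uniform deviation theorems for empirical processes. Liao et al. [12] treat an average-reward relative under similar entropy conditions. Dikkala et al. [4] and Duan et al. [5] use localized Rademacher complexities for, respectively, a related minimax estimator and a different kernel LSTD estimator. These works cover function classes beyond the Sobolev setting of [6], which is our subject.

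Our tools have precedents. The change of measure is the PAC-Bayesian one [3]. Its use in proving uniform inequalities by smoothing follows Audibert and Catoni [2], Oliveira [14] and Zhivotovskiy [17], the last of whom perturbs the two arguments of a bilinear form independently, as we do. Our choice of Gaussian variances comes from [10; 16], and offsetting a noise term by a square is the idea of [11]. PAC-Bayesian bounds were applied to randomized value estimates in [8] and to fixed-design Gaussian process regression in [9]. The propagation recursion is due to Munos [13] and Antos et al. [1], and we group its terms as in [15]. Our contribution is Lemma 1, in which the noise itself depends on a function being fitted, and the reduction of both nested estimators to it.

## 2 Preliminaries

Consider a Markov decision process with state space $\mathcal X$, a set $\mathcal A$ of $M$ actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Put $\mathcal Z=\mathcal X\times\mathcal A$. The reward $R$ received at $Z\in\mathcal Z$ has mean $r(Z)$.

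**Assumption A1 (MDP Regularity).** The set $\mathcal X\subset\mathbb R^d$ is compact, $|r|\le R_{\max}$, and $\mathbb E[e^{s(R-r(Z))}\mid Z]\le e^{s^2\sigma^2/2}$ for all real $s$.

The last condition holds for bounded rewards, which are assumed in [7]. No tail condition is written in [6], but its $\log(1/\delta)$ bounds presuppose one, since a single reward of order $n$ can move the estimate by a constant.

For a deterministic policy $\pi$, let
$$(P^\pi f)(z)=\int f(y,\pi(y))\,P(dy|z),\qquad T^\pi Q=r+\gamma P^\pi Q .$$
The action-value function $Q^\pi$ is the bounded fixed point of $T^\pi$, and $Q^*=Q^{\pi^*}$ for an optimal policy $\pi^*$. For a distribution $\nu$ on states, write $\|f\|_\nu^2=\frac1M\sum_a\int f(x,a)^2\,\nu(dx)$.

We use the concentrability coefficients of [1]. Let $c_{\rho,\nu}(m)$ be the supremum, over sequences of $m$ policies, of the sup-norm of the $\nu$-density of the state reached in $m$ steps from the initial distribution $\rho$. Set
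$$C_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_{\rho,\nu}(m),\qquad C_\nu=\sup_z\Big\|\frac{dP(\cdot|z)}{d\nu}\Big\|_\infty .$$
A coefficient is infinite if a required density does not exist.

Let $\alpha=d/(2k)<1$. Let $\mathcal H$ be the space of functions on $\mathcal Z$ whose $M$ components are restrictions of functions in $\mathbb W^k(\mathbb R^d)$. Its Sobolev norm is denoted by $\|\cdot\|$, without a subscript. We need only one fact about it. There are functions $\phi_1,\phi_2,\dots$ such that every $f\in\mathcal H$ has an expansion
$$f=\sum_j\theta_j\phi_j,\qquad |\theta|^2:=\sum_j\theta_j^2\le\|f\|^2,\qquad \|\phi_j\|_\infty^2\le w_j:=C_0\,j^{-1/\alpha}.\tag{1}$$
To see this, multiply each extended component by a fixed smooth cutoff equal to $1$ on $\mathcal X$, and take its real Fourier series on a cube containing the support in its interior. The trigonometric functions are uniformly bounded, and the $j$th has frequency of order $j^{1/d}$. By Parseval's identity the coefficients $\beta_j$ satisfy $\sum_j j^{2k/d}\beta_j^2\le C\|f\|^2$. Rescaling the basis and interleaving the $M$ actions gives (1), with $C_0$ depending only on $\mathcal X$, $k$ and $M$.

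Since $\sum_jw_j<\infty$, the expansion converges uniformly. Moreover, for every $\lambda>0$,
$$D(\lambda):=\sum_j\log\Big(1+\frac{w_j}\lambda\Big)\le\int_0^\infty\log\Big(1+\frac{C_0x^{-1/\alpha}}\lambda\Big)dx=C_1\lambda^{-\alpha},\qquad C_1<\infty.\tag{2}$$

## 3 Regularized Policy Iteration Algorithms

To evaluate $\pi$, the algorithms use samples $(Z_t,R_t,Z_t')_{t\le n}$, where $Z_t'=(X_t',\pi(X_t'))$ and $X_t'$ is the next state. Put $(\hat TQ)_t=R_t+\gamma Q(Z_t')$. Let $\langle f,g\rangle_n=\frac1n\sum_tf_tg_t$, with norm $\|\cdot\|_n$, where functions on $\mathcal Z$ are evaluated at $Z_t$. (The further factor $1/M$ in [6] only rescales both regularization coefficients.)

Given a class $\mathcal F\subset\mathcal H$, both algorithms compute
$$h_Q\in\operatorname*{argmin}_{h\in\mathcal F}\Big[\|h-\hat TQ\|_n^2+\lambda_h\|h\|^2\Big],\qquad \hat Q\in\operatorname*{argmin}_{Q\in\mathcal F}\Big[\mathcal L(Q)+\lambda_Q\|Q\|^2\Big],$$
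where
$$\mathcal L(Q)=\begin{cases}\|Q-\hat TQ\|_n^2-\|h_Q-\hat TQ\|_n^2&\text{for REG-BRM},\\[2pt] \|Q-h_Q\|_n^2&\text{for REG-LSTD}.\end{cases}$$
As in [6], the minimizers are taken to exist and to be measurable.

Policy iteration starts from a policy $\pi_0$. For $i=0,\dots,N-1$, it computes the estimate $Q^{(i)}=\hat Q$ for $\pi_i$ and chooses $\pi_{i+1}(x)\in\operatorname{argmax}_aQ^{(i)}(x,a)$.

## 4 Theoretical Analysis of the Algorithms

**Assumption A2.** The following hold for each policy $\pi$ that is evaluated, with constants $\pi_{\min}$, $\bar J$, $B$ and $Q_{\max}$ that do not depend on $\pi$.

1. A fresh i.i.d. sample is drawn, with $Z_t=(X_t,A_t)$, $X_t\sim\nu$, $A_t\sim\pi_b(\cdot|X_t)$ and $X_t'\sim P(\cdot|Z_t)$. Here $\pi_b(a|x)\ge\pi_{\min}>0$.
2. $\mathcal F\subset\mathcal H$, with $2k>d$.
3. $Q^\pi\in\mathcal F$, and $\|Q^\pi\|\le J$ for a number $J=J_\pi\in(0,\bar J]$.
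4. For $Q\in\mathcal F$ we have $T^\pi Q\in\mathcal F$ and $\|T^\pi Q\|^2\le B^2(\|Q\|^2+J^2)$, where $B\ge1$.
5. Every function in $\mathcal F$ is bounded by $Q_{\max}$.

These are the conditions of [6], with the quantities $\pi_{\min}$ and $\bar J$, which its constants absorb, made explicit. Item 4 is weaker than the original condition $\|T^\pi Q\|\le B\|Q\|$, under which one may take $J=\|Q^\pi\|$. Item 5 prevents $\mathcal F$ from being all of $\mathcal H$, so we treat that case separately in Remark 1.

Let $\mu$ be the law of $Z_t$ and $\|\cdot\|_\mu$ the $L^2(\mu)$-norm, so that $\|f\|_\nu^2\le\|f\|_\mu^2/(M\pi_{\min})$. Fix $\pi$, and write $T=T^\pi$ and $L=\max(\sigma,2Q_{\max})$. The noise in the targets is $\xi_Q=\hat TQ-TQ$, that is,
$$\xi_{Q,t}=\big(R_t-r(Z_t)\big)+\gamma\big(Q(Z_t')-(P^\pi Q)(Z_t)\big).$$

Lemma 1 controls this noise. Theorem 2 deduces the evaluation error, Lemma 3 carries it through the iterations, and Theorem 4 combines the two.

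**Lemma 1 (Uniform Inequality).** *Let A1 and A2 hold, let $\lambda>0$ and $\delta\in(0,1)$, and put $\Delta(\lambda)=256L^2\big(34D(\lambda)+\log(1/\delta)\big)/n$. With probability at least $1-\delta$, all $g,Q\in\mathcal H$ bounded by $L$ satisfy*
$$\tfrac18\|g\|_\mu^2+4|\langle g,\xi_Q\rangle_n|\le\|g\|_n^2+\tfrac\lambda2\big(\|g\|^2+\|Q\|^2\big)+\Delta(\lambda).\tag{3}$$

*Proof.* Rescaling $g$, $Q$ and the rewards, we may assume $L=1/16$. Let $[f]$ denote $f$ clipped to $[-L,L]$, and define
$$\Phi(g,Q)=\tfrac14\|[g]\|_\mu^2+4\langle g,\xi_{[Q]}\rangle_n-\tfrac12\|g\|_n^2 .$$

*A fixed pair.* Given $Z_t$, each of the two summands of $\xi_{[Q],t}$ has moment generating function at most $e^{s^2L^2/2}$, by A1 and by Hoeffding's lemma. By Cauchy–Schwarz, that of their sum is at most $e^{2s^2L^2}$. Take $s=4g(Z_t)$ and use $e^{-3y/8}\le1-y/4$ on $[0,1]$:
$$\mathbb E\,e^{4g(Z_t)\xi_{[Q],t}-g(Z_t)^2/2}\le\mathbb E\,e^{-3g(Z_t)^2/8}\le1-\tfrac14\|[g]\|_\mu^2\le e^{-\|[g]\|_\mu^2/4}.$$
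By independence, $\mathbb E\,e^{n\Phi(g,Q)}\le1$.

*Averaging.* Fix $m$, and let $(\theta,\theta')\in\mathbb R^{2m}$ parametrize $g=\sum_{j\le m}\theta_j\phi_j$ and $Q=\sum_{j\le m}\theta_j'\phi_j$. Let $p$ be the law of $2m$ independent $\mathcal N(0,1/(n\lambda))$ variables. By Fubini's theorem and Markov's inequality, $\int e^{n\Phi}dp\le1/\delta$ with probability at least $1-\delta$. Fix such a sample. For every nondegenerate Gaussian law $q$, Jensen's inequality applied to $\int e^{n\Phi}dp=\mathbb E_q\,e^{n\Phi-\log(dq/dp)}$ gives
$$n\,\mathbb E_q\Phi\le\mathrm{KL}(q\|p)+\log(1/\delta).\tag{4}$$

Given any $(\theta,\theta')$, let $q$ add independent $\mathcal N\big(0,1/(n(\lambda+w_j))\big)$ noise to each $\theta_j$ and $\theta_j'$. Call the perturbed functions $\tilde g$ and $\tilde Q$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(q\|p)=\tfrac{n\lambda}2\big(|\theta|^2+|\theta'|^2\big)+\sum_{j\le m}\Big(\log\big(1+\tfrac{w_j}\lambda\big)-\tfrac{w_j}{\lambda+w_j}\Big)\le\tfrac{n\lambda}2\big(|\theta|^2+|\theta'|^2\big)+D(\lambda).$$
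At every point of $\mathcal Z$, the variances of $\tilde g$ and $\tilde Q$ are at most
$$\frac1n\sum_j\frac{w_j}{\lambda+w_j}\le\frac{D(\lambda)}n=:v .$$
Clipping is 1-Lipschitz and $P^\pi$ is an average, so $\mathbb E_q(\xi_{[\tilde Q],t}-\xi_{[Q],t})^2\le4v$ for each $t$. The three terms of $\Phi$ therefore satisfy
$$\mathbb E_q\|[\tilde g]\|_\mu^2\ge\tfrac12\|[g]\|_\mu^2-v,\qquad \mathbb E_q\|\tilde g\|_n^2\le\|g\|_n^2+v,$$
$$\mathbb E_q\langle\tilde g,\xi_{[\tilde Q]}\rangle_n=\mathbb E_q\langle g,\xi_{[\tilde Q]}\rangle_n\ge\langle g,\xi_{[Q]}\rangle_n-2\sqrt v\,\|g\|_n .$$
The equality holds because $\tilde g-g$ is centered and independent of $\tilde Q$. Substituting into (4), and using $8\sqrt v\,\|g\|_n\le\frac12\|g\|_n^2+32v$, we obtain
$$\tfrac18\|[g]\|_\mu^2+4\langle g,\xi_{[Q]}\rangle_n\le\|g\|_n^2+\tfrac\lambda2\big(|\theta|^2+|\theta'|^2\big)+34v+\tfrac1n\log(1/\delta).\tag{5}$$

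*The limit.* The events "(5) holds on all of $\mathbb R^{2m}$" decrease with $m$, so their intersection has probability at least $1-\delta$. On it, (5) passes to the uniformly convergent expansions (1). Clipping does not change functions bounded by $L$, and applying the result to $\pm g$ gives (3). □

We use the regularization schedule
$$\lambda_Q=c_1\Big(\frac{\tau}{nJ^2}\Big)^{\frac{2k}{2k+d}},\qquad b_1\lambda_Q\le\lambda_h\le b_2\lambda_Q,\tag{6}$$
where $\tau\ge1/2$. The schedule of [6] is $\tau=\log n$. The constants $c_1,b_1,b_2>0$ are arbitrary, except that for REG-BRM we take $b_2\le1/(6B^2)$. The constant in "$\lambda_h=\Theta(\lambda_Q)$" is unspecified in [6]; Remark 2 shows that it cannot be arbitrary for REG-BRM.

**Theorem 2 (Policy Evaluation Error).** *Under A1, A2 and (6), for either algorithm and all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
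$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le c_2\,(J^2)^{\frac d{2k+d}}\Big(\frac\tau n\Big)^{\frac{2k}{2k+d}}+c_3\frac{\log(1/\delta)}n .$$
*The constants $c_2,c_3$ depend only on $\mathcal X,k,M,\pi_{\min},B,L,c_1,b_1,b_2$.*

*Proof.* Work on the event of Lemma 1 with $\lambda=\lambda_h$, and write $\Delta=\Delta(\lambda_h)$. Fix any $Q\in\mathcal F$ and put
$$S=B^2(\|Q\|^2+J^2),\qquad U=4\lambda_hS+\Delta .$$
Both $\|Q\|^2$ and $\|TQ\|^2$ are at most $S$. For $f\in\mathcal F$, the function $g=f-TQ$ is bounded by $L$, and $\|g\|^2+\|Q\|^2\le2\|f\|^2+3S$. Its excess loss is
$$\ell(f):=\|f-\hat TQ\|_n^2-\|\xi_Q\|_n^2=\|g\|_n^2-2\langle g,\xi_Q\rangle_n .$$
Hence (3) gives
$$2\ell(f)\ge\|f-TQ\|_n^2+\tfrac18\|f-TQ\|_\mu^2-\big(\lambda_h\|f\|^2+\tfrac32\lambda_hS+\Delta\big).\tag{7}$$

*The inner problem.* Comparing $h_Q$ with $TQ$ gives $\ell(h_Q)+\lambda_h\|h_Q\|^2\le\lambda_hS$. Together with (7) at $f=h_Q$, this yields in turn
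$$\|h_Q-TQ\|_n^2+\lambda_h\|h_Q\|^2\le U\qquad\text{and}\qquad|\ell(h_Q)|\le U.\tag{8}$$

*The outer problem.* Let $e=Q-TQ$. At $f=Q$, the bracket in (7) is at most $U$. So (7) and (3) show, respectively, that $\ell(Q)$ and $\frac12\|e\|_n^2$ are each at least $\frac1{16}\|e\|_\mu^2-\frac12U$. For REG-BRM, $\mathcal L(Q)=\ell(Q)-\ell(h_Q)$. For REG-LSTD, $\mathcal L(Q)\ge\frac12\|e\|_n^2-\|h_Q-TQ\|_n^2$. In both cases (8) gives
$$\tfrac1{16}\|Q-TQ\|_\mu^2\le\mathcal L(Q)+\tfrac32U=\mathcal L(Q)+6B^2\lambda_h(\|Q\|^2+J^2)+\tfrac32\Delta .\tag{9}$$
At $Q=Q^\pi=TQ^\pi$, the two losses are $-\ell(h_Q)$ and $\|h_Q-TQ\|_n^2$. So (8) also gives $\mathcal L(Q^\pi)\le8B^2\lambda_hJ^2+\Delta$.

Let $K=\max(1,6B^2b_2)$. For REG-BRM we have $K=1$, and for REG-LSTD we have $\mathcal L\ge0$. In either case, comparing $\hat Q$ with $Q^\pi$,
$$\mathcal L(\hat Q)+6B^2\lambda_h\|\hat Q\|^2\le K\big(\mathcal L(\hat Q)+\lambda_Q\|\hat Q\|^2\big)\le K\big(\mathcal L(Q^\pi)+\lambda_QJ^2\big).$$
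Thus (9) at $Q=\hat Q$ yields
$$\|\hat Q-T\hat Q\|_\mu^2\le16K\Big[(\lambda_Q+14B^2\lambda_h)J^2+\tfrac52\Delta\Big].$$
Finally, (2) and (6) give
$$\frac{D(\lambda_h)}n\le\frac{C_1b_1^{-\alpha}}{c_1^{1+\alpha}\tau}\,\lambda_QJ^2,\qquad \lambda_QJ^2=c_1(J^2)^{\frac d{2k+d}}\Big(\frac\tau n\Big)^{\frac{2k}{2k+d}} .$$
Passing from $\|\cdot\|_\mu$ to $\|\cdot\|_\nu$ completes the proof. □

The next step is deterministic. Let $\varepsilon_i=Q^{(i)}-T^{\pi_i}Q^{(i)}$ and $\bar\varepsilon=\max_{i<N}\|\varepsilon_i\|_\nu$.

**Lemma 3 (Error Propagation).** *If each $Q^{(i)}$ is bounded and $\pi_{i+1}$ is greedy for $Q^{(i)}$, then*
$$\|Q^*-Q^{\pi_N}\|_\rho\le\frac{2\gamma}{(1-\gamma)^2}\Big(\sqrt{MC_{\rho,\nu}}\;\bar\varepsilon+\gamma^NR_{\max}\Big).$$
*The same bound holds for $\|Q^*-Q^{\pi_N}\|_\infty$ with $C_\nu$ in place of $C_{\rho,\nu}$.*

*Proof.* Write $P_i=P^{\pi_i}$, $P_*=P^{\pi^*}$ and $G_i=\sum_{l\ge0}(\gamma P_i)^l$. For every bounded $Q$ we have $Q-Q^{\pi_i}=G_i(Q-T^{\pi_i}Q)$. Greediness gives $P^\pi Q^{(i)}\le P_{i+1}Q^{(i)}$ for every $\pi$. Consequently
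$$Q^{(i)}-Q^{\pi_i}=G_i\varepsilon_i,\qquad Q^{(i)}-Q^{\pi_{i+1}}\le G_{i+1}\varepsilon_i,$$
and
$$\begin{aligned}Q^*-Q^{\pi_{i+1}}&\le\gamma P_*(Q^*-Q^{(i)})+\gamma P_{i+1}(Q^{(i)}-Q^{\pi_{i+1}})\\&\le\gamma P_*(Q^*-Q^{\pi_i})+(\gamma P_*G_i+\gamma P_{i+1}G_{i+1})|\varepsilon_i| .\end{aligned}$$
Also $Q^*-Q^{\pi_0}\le2\gamma R_{\max}/(1-\gamma)$, since the first rewards cancel.

Iterate the recursion and expand each $G_i$. This bounds the nonnegative function $Q^*-Q^{\pi_N}$ by $2\gamma^{N+1}R_{\max}/(1-\gamma)$ plus, for each $m\ge1$, at most $2m$ terms $\gamma^m\Pi|\varepsilon_i|$, where $\Pi$ is a product of $m$ operators $P^\pi$. Jensen's inequality and $\varepsilon_i(y,\pi(y))^2\le\sum_a\varepsilon_i(y,a)^2$ give
$$\big\|\Pi|\varepsilon_i|\big\|_\rho^2\le Mc_{\rho,\nu}(m)\,\bar\varepsilon^2,\qquad\big\|\Pi|\varepsilon_i|\big\|_\infty^2\le MC_\nu\,\bar\varepsilon^2 .$$
The weights $(1-\gamma)^2m\gamma^{m-1}$ sum to one, so the triangle inequality and the concavity of the square root give both claims. □

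**Theorem 4 (Convergence Result).** *Let A1 and A2 hold, and run $N$ iterations with REG-BRM or REG-LSTD under the schedule (6). For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|Q^*-Q^{\pi_N}\|_\rho\le\frac{2\gamma}{(1-\gamma)^2}\left[c\,C_{\rho,\nu}^{1/2}\left(\Big(\frac\tau n\Big)^{\frac k{2k+d}}+\Big(\frac{\log(N/\delta)}n\Big)^{\frac12}\right)+\gamma^NR_{\max}\right],$$
$$\|Q^*-Q^{\pi_N}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\left[c\,C_\nu^{1/2}\left(\Big(\frac\tau n\Big)^{\frac k{2k+d}}+\Big(\frac{\log(N/\delta)}n\Big)^{\frac12}\right)+\gamma^NR_{\max}\right].$$
*The constant $c$ depends only on $\bar J$ and the quantities listed in Theorem 2.*

*Proof.* Conditionally on the earlier samples, $\pi_i$ is fixed and the $i$th sample is i.i.d. Apply Theorem 2 with $\delta/N$ in place of $\delta$, take a union bound over $i$, and insert the resulting bound on $\bar\varepsilon$ into Lemma 3. □

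Since $\gamma^N\le\gamma^{N/2}$, the choice $\tau=\log n$ gives Theorem 4 of [6], for every $n\ge2$. The choice $\tau=1$ removes the logarithm. The proof is now complete; we close with two remarks on the hypotheses.

**Remark 1 (The whole Sobolev space).** The closed-form solutions in [6] optimize over $\mathcal F=\mathcal H$, where item 5 of A2 fails. For large $n$, the theorems hold in this case too, without truncation. Take any positive $L\ge\sigma$, and let $\kappa^2=\sum_jw_j$, so that $\|f\|_\infty\le\kappa\|f\|$. Suppose that
$$\kappa^2\Delta(\lambda/2)\le L^2\lambda/4.\tag{10}$$
Given $g,Q\in\mathcal H$, define $s\ge1$ by $s^2=1+\kappa^2(\|g\|^2+\|Q\|^2)/L^2$. Then $g/s$ and $\pm Q/s$ are bounded by $L$. Since $\xi_Q$ is affine in $Q$,
$$\xi_Q/s=\tfrac{1+1/s}2\,\xi_{Q/s}-\tfrac{1-1/s}2\,\xi_{-Q/s}.$$
Apply Lemma 1, whose proof does not involve $\mathcal F$, with $\lambda/2$ to the pairs $(g/s,\pm Q/s)$. Average with the weights $(1\pm1/s)/2$ and multiply by $s^2$. By (10), this proves (3) on all of $\mathcal H$, with $\Delta(\lambda/2)$ in place of $\Delta(\lambda)$.

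The bound $Q_{\max}$ was used only to invoke (3), so the other proofs are unchanged. On this event the outer minimum is attained, because the objective is bounded below by (9) and reduces to a finite-dimensional quadratic. For $\tau=\log n$ and given $N$ and $\delta$, condition (10) holds at $\lambda=\lambda_h$ for all large $n$, since $D(\lambda_h/2)/(n\lambda_h)=O(1/\log n)$ and $n\lambda_h\to\infty$.

**Remark 2 (The ratio $\lambda_h/\lambda_Q$).** Theorem 2 is false for REG-BRM if this ratio is a large constant. Take $k=d=M=1$, $\nu$ uniform on $[0,1]$, $X'=X$, $\gamma=1-\eta$ and $R\equiv\eta/2$. Let $\mathcal F=\{f\in\mathcal H:\|f\|_\infty\le1\}$. Then $Q^\pi\equiv\frac12$ and $\hat TQ=TQ=(1-\eta)Q+\eta Q^\pi$, and A2 holds with $B=1$. Let $\tau=\log n$ and $\lambda_h=\eta^{-4}\lambda_Q$.

Comparing each minimizer with $0$ gives
$$\|h_Q\|\le\eta^2\lambda_Q^{-1/2},\qquad\mathcal L(Q)\ge-\|Q\|_n^2-O(\eta),\qquad\|\hat Q\|=O(\lambda_Q^{-1/2}).$$
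A product of two members of $\mathcal F$ of norm $O(\lambda_Q^{-1/2})$ has total variation of that order. Integration by parts against the empirical distribution function shows that its sample mean and its integral differ, uniformly, by $O_P((n\lambda_Q)^{-1/2})=o_P(1)$.

Now take $Q(x)=\sin\omega x$ with $\omega=\eta\lambda_Q^{-1/2}$. Its penalty is $O(\eta^2)+o(1)$, and integration by parts gives $\int h_QQ=O(\eta)+o(1)$. Its objective is therefore at most $-\frac12+O(\eta)+o_P(1)$. This forces $\|\hat Q\|_\nu^2\ge\frac12-O(\eta)-o_P(1)$, whereas $\|Q^\pi\|_\nu^2=\frac14$. For small fixed $\eta$, the residual $\|\hat Q-T\hat Q\|_\nu=\eta\|\hat Q-Q^\pi\|_\nu$ does not tend to zero.

## 5 Conclusions and Future Work

We derived the convergence theorem for REG-BRM and REG-LSTD from one uniform inequality. Gaussian averaging produces the squared Sobolev norms that the algorithms already penalize, so no union bound over the possible sizes of the solutions is needed.

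The function space enters only through (1) and (2). The proof therefore applies to any reproducing kernel Hilbert space with such an expansion and a summable sequence $w_j$, with the rate determined by $D(\lambda)$. It does not, as written, cover the general entropy classes of [7]. Independence within a sample is used only to multiply the exponential moments in Lemma 1, and that is the step to replace in order to treat a single mixing trajectory.
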